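# Learning Misspecified Token Predictors: Dimension, Sparsity, and the Limits of Efficient Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax token predictors are usually fitted to data that lie outside the model. An efficient learner may then incur many times the squared Hellinger error of the best parameter. We determine how this amplification factor depends on the number $d$ of parameters, for polynomial-time proper learners of autoregressive linear models. A factor of $d$ is attainable, up to a logarithm. Our main result is that, unless NP = RP, the factor $d^{1-\epsilon}$ is unattainable for every $\epsilon>0$, even with two tokens and with features and parameters of norm at most one. The proof reads the Hellinger distance as a count of violated linear equations. It then shows, without the PCP theorem, that the sparsest nonnegative solution of a linear system is NP-hard to approximate within $d^{1-\epsilon}$. The same construction gives the optimal hardness exponents for proper agnostic learning of halfspaces, in both the dimension and the margin.

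## 1 Introduction

A language model generates a sequence one token at a time, drawing each token from a softmax distribution. When the features are fixed and only the last layer is trained, the log-likelihood is concave. If the data come from this model, maximum likelihood is efficient and its error depends at most logarithmically on the sequence length $H$ (Foster et al., 2024). In practice the model is only an approximation, and a small approximation error can become a much larger error in the fitted model.

How much of this amplification is forced by computation? Rohatgi et al. (2025) ask for the best approximation ratio, in squared Hellinger distance, that an efficient algorithm can achieve. They show that a constant ratio is possible with unlimited computation and that token-level objectives suffer a ratio of order $H$. Under a cryptographic assumption, they exclude the subpolynomial ratio $2^{(\log H)^{1-\Omega(1)}}$ for all efficient learners. Jiang et al. (2026) establish square-root amplification in $H$ for proper learning with binary tokens, and Xu et al. (2026) study the corresponding question for Kullback–Leibler divergence. These works measure amplification against the horizon. For long sequences, one would prefer a ratio that is a small power of the number of parameters. To our knowledge, the best such power has not been determined.

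In this paper, we determine it for proper learners, which must return a parameter of the model. Let $P$ be the law of a prompt and its continuation, let $P_\theta$ be the model with parameter $\theta\in\Theta\subset\mathbb R^d$, and let $D^2$ be the squared Hellinger distance. A learner has amplification $C$ if its output satisfies
$$
D^2(P,P_{\hat\theta})\le C\min_{\theta\in\Theta}D^2(P,P_\theta)+\eta
$$
at any requested accuracy $\eta$. The subsampling argument of Kearns and Li (1993) gives $C=\tilde O(d)$ in polynomial time. We prove that, unless NP = RP, no polynomial-time proper learner achieves
$$
C=d^{1-\epsilon}+H^{1/2-\epsilon}
$$
for any fixed $\epsilon>0$. The optimal exponent of $d$ is therefore exactly one.

The main step concerns linear systems. Given a system $Av=b$ in $d$ nonnegative variables, we show that it is NP-hard to tell whether some solution has at most $d^{\epsilon}$ nonzero coordinates or every solution has at least $d^{1-\epsilon}$. This remains true for approximate solutions at precision $d^{-1-\epsilon}$, which lets us work with bounded logits and a polynomial horizon.

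The same result settles the approximation exponent for minimizing the number of mistakes of a halfspace. Ratios $O(d)$ and $O(1/\gamma)$ have long been available, where $\gamma$ is the margin of the comparator (Kearns and Li, 1993; Amaldi and Kann, 1998; Ben-David et al., 2012). The strongest lower bounds that we know of are subpolynomial. They are $2^{(\log d)^{1-\epsilon}}$ unless NP has quasi-polynomial algorithms (Arora et al., 1997; Amaldi and Kann, 1998), and $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$ (Diakonikolas et al., 2019). We prove NP-hardness for $d^{1-\epsilon}$ and $(1/\gamma)^{1-\epsilon}$.

Several ingredients come from earlier work. Encoding a witness by its neighborhood in an expanding graph is an idea of Umans (1999), who applied it to problems whose feasibility test is itself intractable. Our graph is that of Guruswami et al. (2009), and enlarging a gap by self-composition follows Arora et al. (1997). A direct algebraic reduction with a small polynomial gap for closest vectors and codewords was announced by OpenAI (2026); we do not use it. The new ingredient is a polynomial-size system of flows that checks the encoded witness using only linear equations and nonnegativity.

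## 2 Error Amplification in Token Prediction

### 2.1 Autoregressive Linear Models and Proper Learners

An observation consists of a prompt $x$ and tokens $y=(y_1,\ldots,y_H)$ from a finite vocabulary $\mathcal V$. Given a feature map $\phi$, the autoregressive linear model is
$$
p_\theta(y\mid x)=\prod_{t=1}^H\frac{\exp\{\theta^T\phi(x,y_{<t},y_t)\}}{\sum_{y'\in\mathcal V}\exp\{\theta^T\phi(x,y_{<t},y')\}}.
$$
The data are independent draws from an arbitrary law $P$. We write $P_\theta$ for the law with the same prompt distribution as $P$ and conditional law $p_\theta$. Define
$$
D^2(P,P')=1-\int\sqrt{dP\,dP'},\qquad \mathrm{OPT}=\min_{\theta\in\Theta}D^2(P,P_\theta).
$$

**Assumption 1.** The model satisfies the following conditions.

1. Every feature vector has Euclidean norm at most one.
2. The set $\Theta\subset\mathbb R^d$ is closed and convex, and it lies in the centered ball of radius $R\ge1$.
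3. The learner can evaluate $\phi$ and project onto $\Theta$.

These are the usual conditions under which the likelihood can be maximized efficiently. They place no restriction on $P$.

An *efficient proper learner with amplification $C$* receives $\eta\in(0,1)$ and samples from $P$, and runs in time polynomial in $(d,H,|\mathcal V|,R,1/\eta)$. With probability at least $2/3$, it returns $\hat\theta\in\Theta$ such that $D^2(P,P_{\hat\theta})\le C\cdot\mathrm{OPT}+\eta$.

### 2.2 Amplification Linear in the Dimension

A batch of about $1/\mathrm{OPT}$ observations cannot be reliably distinguished from a batch generated by the best model. We can therefore fit several small batches and select among the fits on fresh data.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\ell=d\log(edRH/\eta)$. There is an efficient proper learner with amplification $O(\ell)$ that uses $O(\ell/\eta)$ observations.*

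Theorem 1 is a direct adaptation of the argument of Kearns and Li (1993). We include it as the benchmark for our lower bound. When $R$, $H$ and $1/\eta$ are polynomial in $d$, its amplification is $O(d\log d)$.

### 2.3 From Hellinger Distance to Linear Equations

Take $\mathcal V=\{0,1\}$ and $\phi(x,y_{<t},y_t)=y_t\varphi_x$ for a vector $\varphi_x$. Given $x$, the model generates independent tokens with logit $c'=\theta^T\varphi_x$. Suppose that the true tokens are independent with logit $c$.

Let $\psi(c)=\log(1+e^c)$. The Hellinger affinity of one token is
$$
\frac{1+e^{(c+c')/2}}{\sqrt{(1+e^c)(1+e^{c'})}}=e^{-J},\qquad J=\frac{\psi(c)+\psi(c')}2-\psi\Big(\frac{c+c'}2\Big).
$$
This identity is classical. We combine it with a curvature bound, as in the proof of Theorem 1 of Wang (2026). Since $\psi''\ge1/6$ on $[-1,1]$, we have $J\ge(c-c')^2/48$ there. Affinities multiply over tokens, so
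$$
D^2\big(P(\cdot\mid x),p_\theta(\cdot\mid x)\big)\ge1-\exp\Big\{-\frac{H(\theta^T\varphi_x-c)^2}{48}\Big\}\qquad\text{if }|c|,\,|\theta^T\varphi_x|\le1. \tag{1}
$$

The left side is zero when $\theta^T\varphi_x=c$, and it never exceeds one. Each prompt thus tests one linear equation at precision $H^{-1/2}$, and the Hellinger error counts the failed tests. Tests of the form $\theta_j=0$ count nonzero coordinates. This leads to the problem studied in the next section.

## 3 Hardness of Sparse Nonnegative Solutions

### 3.1 Labels and Fingerprints of Partial Sums

We reduce from *ternary subset sum*. Given $g_1,\ldots,g_N,g_*\in\mathbb F_3^N$, the question is whether $g_*=\sum_i\xi_ig_i$ for some $\xi\in\{0,1\}^N$.

This problem is NP-hard by a reduction from one-in-three satisfiability without negations (Garey and Johnson, 1979, problem LO4). Let $g_i$ record the clauses containing variable $i$, and let $g_*$ be the all-ones vector. Three bits sum to one modulo three exactly when one of them equals one. Padding with zero vectors and zero coordinates makes the number of vectors equal to their length, and makes $N$ as large as we wish.

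Fix an integer $s\ge5$. Let $h$, $q$ and $Q$ be the least powers of three satisfying
$$
h\ge N^s,\qquad q\ge8sN^2h,\qquad Q\ge Nh^{2s},
$$
and put
$$
k=h^s,\qquad \Lambda=\mathbb F_q^s,\qquad M=|\Lambda|=q^s.
$$
Identify $\mathbb F_3^N$ with the additive group $G$ of polynomials over $\mathbb F_3$ of degree less than $N$. Let $E$ be an irreducible polynomial of degree $N$ over $\mathbb F_3$. Such a polynomial can be found in deterministic time polynomial in $N$ (Shoup, 1990).

We attach two kinds of short summaries to $g\in G$. Its *fingerprint* at $r\in\mathbb F_Q$ is $g(r)$. Its *label* at $\alpha\in\mathbb F_q$ is
$$
\Gamma_\alpha(g)=\big(g^{[0]}(\alpha),\ldots,g^{[s-1]}(\alpha)\big)\in\Lambda,\qquad g^{[j]}=g^{h^j}\bmod E.
$$
The labels form the code of Parvaresh and Vardy (2005). They are additive in $g$ because $h$ is a power of the characteristic, a choice also used by Cheraghchi (2010). The next lemma is a version of the expansion argument of Guruswami et al. (2009).

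**Lemma 1.** *Let $T\subset\Lambda$ have fewer than $k$ elements. Then so does*
$$
L(T)=\{g\in G:\ \Gamma_\alpha(g)\in T\text{ for at least }q/(8N)\text{ values of }\alpha\}.
$$

The two summaries play different roles. There are few label points $\alpha$, so a true solution uses few labels. Conversely, a small set of labels determines a short list of possible partial sums. There are many fingerprint points $r$, so one of them separates all members of that list.

### 3.2 A Block of Linear Equations

For each pair $(r,\alpha)$, consider a graph with layers $0,\ldots,N$ and state space $\mathbb F_Q\times\Lambda$ in every layer. Write
$$
\pi_{r,\alpha}(g)=(g(r),\Gamma_\alpha(g)).
$$
For $\xi\in\{0,1\}$, the edge $(\tau,\xi)$ leads from state $\tau$ in layer $i-1$ to state $\tau+\xi\pi_{r,\alpha}(g_i)$ in layer $i$.

A *block* has an input variable $w$ and output variables $z(\lambda)$ for $\lambda\in\Lambda$. Its internal variables are the state masses $u_i^{r,\alpha}(\tau)$ for $0\le i\le N$ and the edge flows $f_i^{r,\alpha}(\tau,\xi)$ for $1\le i\le N$. We impose the following equations for all values of the free indices:
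$$
u_0^{r,\alpha}(\tau)=w\,\mathbf 1\{\tau=0\},\qquad u_N^{r,\alpha}(a,\lambda)=0\ \text{ if }a\ne g_*(r), \tag{2}
$$
$$
u_{i-1}^{r,\alpha}(\tau)=\sum_{\xi}f_i^{r,\alpha}(\tau,\xi),\qquad u_i^{r,\alpha}(\tau)=\sum_\xi f_i^{r,\alpha}\big(\tau-\xi\pi_{r,\alpha}(g_i),\xi\big), \tag{3}
$$
$$
\sum_\lambda f_i^{r,\alpha}\big((a,\lambda),\xi\big)=\sum_\lambda f_i^{r,0}\big((a,\lambda),\xi\big)\qquad(\alpha\neq0), \tag{4}
$$
$$
z(\lambda)=\sum_{i=1}^N\sum_{\alpha}\sum_{a}u_i^{r,\alpha}(a,\lambda). \tag{5}
$$
Equations (2) and (3) send a flow of value $w$ from zero to the fingerprint of the target. Equation (4) says that the flow of fingerprints does not depend on $\alpha$. Equation (5) says that the total use of each label does not depend on $r$.

**Theorem 2.** *Let $\zeta=1/(20NQM)$.*

1. *Suppose the subset-sum instance has a solution. For every integer $w\ge0$, the block has a nonnegative integer solution whose outputs sum to $Nqw$ and whose internal variables sum to $(2N+1)Qqw$.*
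2. *Suppose the instance has no solution. If all variables are nonnegative, $w>0$, and every equation holds up to an error of $\zeta w$, then at least $k$ outputs satisfy $z(\lambda)\ge w/M$.*

The order of the choices explains the second part. The outputs determine a list of partial sums without reference to $r$, so we may choose $r$ afterward to separate this list. Equation (4) then forces the flows for different $\alpha$ to extend each listed sum in the same way. An extension that leaves the list uses a label outside the small set for almost every $\alpha$. A block with few large outputs must therefore carry some flow along listed partial sums all the way to the target.

### 3.3 Enlarging the Gap by Repeated Blocks

For large $s$, a single block has a gap that is nearly linear in its number $M$ of outputs. Its number of internal variables, however, is a higher power of $M$. We remove this overhead by making each output the input of a new block, to depth $s$. The gaps multiply across levels, while the overhead enters the dimension only once.

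**Theorem 3.** *For every $\epsilon>0$, the following promise problem is NP-hard. The input consists of $A\in\{0,\pm1\}^{m\times d}$, $b\in\{0,1\}^m$, and an integer $B$ with $3\le B\le d^\epsilon$. Here $m\le Bd$, and each row of $A$ has at most $B$ nonzero entries. The task is to distinguish two cases.*

- **Yes:** *Some nonnegative integer vector $v$ satisfies $Av=b$ and $\|v\|_1\le B$.*
- **No:** *Every real vector $v\ge0$ with $\|Av-b\|_\infty\le1/(Bd)$ has at least $d/B$ coordinates that are at least $1/(2d)$.*

In the Yes case, $v$ has at most $B$ nonzero coordinates. Theorem 3 therefore shows that finding a nonnegative solution within a factor $d^{1-\epsilon}$ of the sparsest is NP-hard for every $\epsilon>0$. Any feasible solution is within a factor $d$.

## 4 Consequences for Efficient Learning

### 4.1 Token Prediction with Bounded Norms

We now turn the equations of Theorem 3 into prompts by means of (1). Nonnegativity is supplied by the parameter set
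$$
\Theta_+=\{\theta\in\mathbb R^d:\ \theta\ge0,\ \|\theta\|_2\le1\}.
$$
Projection onto this set is elementary, so Assumption 1 holds with $R=1$.

**Theorem 4.** *Fix $\epsilon\in(0,1/2)$ and suppose that NP $\ne$ RP. Consider models with $\mathcal V=\{0,1\}$, $\Theta=\Theta_+$ and feature norms at most one.*

1. *No efficient proper learner has amplification $d^{1-\epsilon}+H^{1/2-\epsilon}$, even on models with $H\le d^{2+\epsilon}$.*
2. *No polynomial-time algorithm finds $\hat\theta\in\Theta$ with $D^2(P,P_{\hat\theta})\le0.99$ with probability $2/3$, even when $H\le d^4$ and $\mathrm{OPT}\le d^{-1+\epsilon}$.*

The proof uses an accuracy $\eta$ that is inverse polynomial in $d$. On these instances, Theorem 1 gives amplification $O(d\log d)$, so the two theorems identify the optimal exponent of $d$. We do not claim the exponent $1/2$ of $H$ as new, in view of Jiang et al. (2026). The point is that it already arises with about $\sqrt H$ parameters, which by Theorem 1 is essentially the fewest possible.

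The second part shows that the difficulty is not confined to small errors. The model class may contain an almost exact description of the data while no efficient algorithm can find a member with even modest overlap.

### 4.2 Halfspaces and Logistic Regression

Once large logits are allowed, a single token can test an inequality. Nonnegativity can then be enforced by the data, and the parameter set can be a ball.

**Theorem 5.** *Fix $\epsilon\in(0,1/2)$.*

1. *Given a list of labeled points $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|_2\le1$ and $y_i=\pm1$, a margin $\gamma\ge d^{-1-\epsilon}$, and an integer $K\ge1$, it is NP-hard to distinguish two cases.*
   - *Some unit vector $\theta$ satisfies $y_i\theta^Tx_i\ge\gamma$ for all but at most $K$ points.*
   - *Every affine halfspace misclassifies more than $K\{d^{1-\epsilon}+(1/\gamma)^{1-\epsilon}\}$ points.*
2. *Unless NP = RP, no efficient proper learner has amplification $d^{1-\epsilon}$ for logistic regression, meaning $H=1$ and $\mathcal V=\{0,1\}$, when $\Theta$ is a Euclidean ball of radius at most $d^2$.*

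Thus the classical ratios $O(d)$ and $O(1/\gamma)$ have optimal exponents. In particular, no fully polynomial proper algorithm improves on the worst-case ratio of hinge-loss minimization by a fixed power of $\gamma$, unless NP = RP.

## 5 Concluding Remarks

For autoregressive linear models, a constant amplification is statistically possible, while the best amplification of an efficient proper learner has exponent one in the dimension. Concavity of the likelihood makes clean batches easy to fit. In the worst case, searching for a clean batch is essentially the best way to use that concavity.

The lower bounds have two limitations. First, they concern proper learners. The hard distributions are easy to describe outside the model, so our argument says nothing about improper learning. There, the bounds that we know for general polynomial-time learners remain subpolynomial (Daniely, 2016; Rohatgi et al., 2025). Second, Theorem 4 uses the nonnegative part of the unit ball, and Theorem 5 uses a ball of polynomial radius. We do not know whether Theorem 4 holds for the whole unit ball, because signed flows can cancel and the proof of Theorem 2 then fails.

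## Appendix A: Proof

### A.1 Proof of Theorem 1

We use the following guarantee for the $\rho$-estimator (Baraud and Birgé, 2018; see Rohatgi et al., 2025, for sequence models). Given a finite list $\mathcal L\subset\Theta$ and $n$ fresh observations from any $P$, it returns $\hat\theta\in\mathcal L$ such that, with probability at least $5/6$,
$$
D^2(P,P_{\hat\theta})\le c_0\Big\{\min_{\theta\in\mathcal L}D^2(P,P_\theta)+\frac{\log(6|\mathcal L|)}n\Big\}. \tag{6}
$$
Here $c_0$ is universal. The estimator is computed in polynomial time from the pairwise likelihood ratios at the observations.

Let $\bar\theta$ attain OPT. We may assume $\mathrm{OPT}\le1/8$, since otherwise any output suffices. The function $\theta\mapsto\log p_\theta(y\mid x)$ is concave and $2H$-Lipschitz. On a batch of size $n$, projected gradient ascent therefore finds, in polynomial time, a point $\tilde\theta$ whose total log-likelihood is within one of the maximum.

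First suppose that the batch comes from $P_{\bar\theta}$. Take a $1/(2Hn)$-net of $\Theta$ with at most $(1+4RHn)^d$ points, and let $\theta'$ be a net point nearest to $\tilde\theta$. Then $|\log p_{\theta'}-\log p_{\tilde\theta}|\le1/n$ everywhere. Consequently, $D^2(P_{\theta'},P_{\tilde\theta})\le1/(2n)$, and the likelihood ratio of $\theta'$ to $\bar\theta$ on the batch is at least $e^{-2}$.

For a fixed net point $\theta$, apply Markov's inequality to the square root of its likelihood ratio. The ratio is at least $e^{-2}$ with probability at most $\exp\{1-nD^2(P_\theta,P_{\bar\theta})\}$. A union bound and the triangle inequality for $D$ give, with probability at least $3/4$,
$$
D^2(P_{\tilde\theta},P_{\bar\theta})\le\frac{2d\log(1+4RHn)+7}{n}. \tag{7}
$$
If $n\cdot\mathrm{OPT}\le1/8$, the total variation distance between $P^{\otimes n}$ and $P_{\bar\theta}^{\otimes n}$ is at most $\sqrt{2n\cdot\mathrm{OPT}}\le1/2$. Hence (7) holds with probability at least $1/4$ for a batch from $P$.

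Let $n_*$ be the least power of two that is at least $c_1\ell/\eta$, for a constant $c_1\ge2$. For each power of two $n\le n_*$, fit seven independent batches of size $n$, and let $\mathcal L$ collect the fits. Both $\log(6|\mathcal L|)$ and the numerator in (7) are at most $c_2\ell$, where $c_2=O(\log c_1)$.

The largest batch size with $n\cdot\mathrm{OPT}\le1/8$ satisfies $1/n\le16\,\mathrm{OPT}+1/n_*$. With probability at least $1-(3/4)^7>5/6$, one of its fits obeys (7), and then
$$
D^2(P,P_{\tilde\theta})\le(2+32c_2\ell)\,\mathrm{OPT}+2c_2\eta/c_1.
$$
Apply (6) with $n_*$ fresh observations, and choose $c_1$ so that $3c_0c_2\le c_1$. This proves the guarantee with at most $15n_*$ observations. ∎

### A.2 Proof of Lemma 1

The polynomials over $\mathbb F_q$ in $s$ variables with each individual degree less than $h$ form a space of dimension $k>|T|$. Some nonzero polynomial $\Phi$ in this space therefore vanishes on $T$.

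For $g\in L(T)$, the univariate polynomial $\Phi(g^{[0]},\ldots,g^{[s-1]})$ has at least $q/(8N)$ roots. Its degree is at most
$$
s(h-1)(N-1)<q/(8N),
$$
so it is identically zero.

Let $\omega$ be a root of $E$ in the algebraic closure of $\mathbb F_q$. Since $g^{[j]}(\omega)=g(\omega)^{h^j}$, the element $g(\omega)$ is a root of
$$
\Phi^*(W)=\Phi\big(W,W^h,\ldots,W^{h^{s-1}}\big).
$$
By uniqueness of base-$h$ expansions, distinct monomials of $\Phi$ give distinct powers of $W$. Thus $\Phi^*$ is nonzero and has degree less than $k$. The map $g\mapsto g(\omega)$ is injective on $G$, because $E$ is irreducible of degree $N$ over $\mathbb F_3$. Hence $|L(T)|<k$. ∎

### A.3 Proof of Theorem 2

We begin with the first part. Let $\xi$ solve the instance, and put $S_i=\sum_{j\le i}\xi_jg_j$. For each $(r,\alpha)$, send flow $w$ through the states $\pi_{r,\alpha}(S_i)$, using the edge with bit $\xi_i$ at step $i$. Additivity of $\pi_{r,\alpha}$ gives (2) and (3). Both sides of (4) equal $w\mathbf 1\{a=S_{i-1}(r),\ \xi=\xi_i\}$. Equation (5) holds for every $r$ with
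$$
z(\lambda)=w\,\big|\{(i,\alpha):1\le i\le N,\ \Gamma_\alpha(S_i)=\lambda\}\big|.
$$
These outputs sum to $Nqw$. Each of the $Qq$ paths has $N+1$ states and $N$ edges, which gives the sum of the internal variables.

We now prove the second part. The equations are homogeneous, so we may take $w=1$. Suppose that $T=\{\lambda:z(\lambda)\ge1/M\}$ has fewer than $k$ elements. By Lemma 1, so does $L=L(T)$.

Two distinct elements of $G$ agree at fewer than $N$ points of $\mathbb F_Q$. Since $Q\ge Nk^2$, there is an $r$ for which $g\mapsto g(r)$ is injective on $L\cup\{g_*\}$. Fix this $r$ and omit it from the notation.

Let $L_0=\{0\}$. For $i\ge1$, let $L_i$ be the set of elements of $L$ that are subset sums of $g_1,\ldots,g_i$. Define the average mass on these sums by
$$
\mu_i=\frac1q\sum_\alpha\sum_{g\in L_i}u_i^\alpha\big(\pi_\alpha(g)\big).
$$
The instance has no solution, so $g_*\notin L_N$. By injectivity, $g(r)\ne g_*(r)$ for every $g\in L_N$. Equation (2) now gives
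$$
\mu_0\ge1-\zeta,\qquad \mu_N\le k\zeta. \tag{8}
$$
We show that this much mass cannot be lost between the first and last layers.

We need two preliminary bounds. Put $F_i(a,\xi)=\sum_\lambda f_i^0((a,\lambda),\xi)$. Summing (2) and (3) over the $QM$ states, one layer at a time, yields
$$
\sum_{a,\xi}F_i(a,\xi)\le1+2iQM\zeta\le2. \tag{9}
$$
Next, put $\beta_i=q^{-1}\sum_\alpha\sum_a\sum_{\lambda\notin T}u_i^\alpha(a,\lambda)$. Equation (5) and the definition of $T$ give
$$
\sum_{i=1}^N\beta_i\le\frac1q\sum_{\lambda\notin T}\{z(\lambda)+\zeta\}\le\frac{1+M\zeta}q\le\frac14. \tag{10}
$$

Fix $i\ge1$. By the first equation in (3),
$$
\mu_{i-1}\le k\zeta+\frac1q\sum_\alpha\sum_{g\in L_{i-1}}\sum_\xi f_i^\alpha\big(\pi_\alpha(g),\xi\big).
$$
Write $g'=g+\xi g_i$, so that the edge $(\pi_\alpha(g),\xi)$ ends at $\pi_\alpha(g')$. We divide the terms of the sum into three classes. Each bound uses nonnegativity of the variables.

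*Terms with $g'\in L$.* Here $g'\in L_i$. For fixed $\alpha$ and $g'$, the second equation in (3) bounds their sum by $u_i^\alpha(\pi_\alpha(g'))+\zeta$. This class contributes at most $\mu_i+k\zeta$.

*Terms with $g'\notin L$ and $\Gamma_\alpha(g')\in T$.* By (4), each term is at most $F_i(g(r),\xi)+\zeta$, a bound that does not depend on $\alpha$. For fixed $(g,\xi)$, fewer than $q/(8N)$ values of $\alpha$ occur, by the definition of $L$. The pairs $(g(r),\xi)$ are distinct by the choice of $r$. By (9), this class contributes at most $1/(4N)+2k\zeta$.

*Terms with $g'\notin L$ and $\Gamma_\alpha(g')\notin T$.* For fixed $\alpha$, these edges are distinct by the choice of $r$. They enter at most $2k$ states, all with labels outside $T$. By the second equation in (3), this class contributes at most $\beta_i+2k\zeta$.

Combining the three classes gives
$$
\mu_{i-1}\le\mu_i+\frac1{4N}+\beta_i+6k\zeta.
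$$
Sum over $i$ and use (8) and (10). Since $k\le M$, we obtain
$$
1\le\frac12+(1+k+6Nk)\zeta\le\frac12+8NM\zeta<1.
$$
This contradiction shows that $|T|\ge k$. ∎

### A.4 Proof of Theorem 3

Choose $s\ge\max\{5,8/\epsilon\}$. Introduce a variable $w_\nu$ for each word $\nu$ over $\Lambda$ of length at most $s$. For each word of length less than $s$, add a block with input $w_\nu$, outputs $z(\lambda)=w_{\nu\lambda}$, and new internal variables. Finally, add the equation $w_\varnothing=1$. This defines $Av=b$, with entries in the stated sets.

We first check the size. A block has at most $4NqQ^2M$ internal variables and at most $7NqQ^2M$ equations. There are at most $M^s$ blocks, and between $M^s$ and $2M^s$ words. With $S=8NqQ^2M$, it follows that
$$
M^s\le d\le SM^s,\qquad m\le SM^s,
$$
and that every row has at most $S$ nonzero entries. For fixed $s$,
$$
q\asymp N^{s+2},\qquad k\asymp N^{s^2},\qquad M\asymp N^{s^2+2s},\qquad Q\asymp N^{2s^2+1}.
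$$
The construction therefore takes polynomial time. Moreover,
$$
S(M/k)^s\asymp N^{7s^2+3s+5},\qquad 8Q(Nq)^s\asymp N^{3s^2+3s+1},\qquad 2/\zeta\asymp N^{3s^2+2s+2}.
$$
Set $B=N^{8s^2}$. Since $s\ge5$, these three quantities are at most $B$ for large $N$. In particular, $S\le B$, $d\le Bk^s$, and $m\le Bk^s\le Bd$. Also $d\ge N^{s^3}$, so $B\le d^{8/s}\le d^\epsilon$.

Suppose the subset-sum instance has a solution. Apply the first part of Theorem 2 from the root downward. The variables $w_\nu$ at depth $j$ sum to $(Nq)^j$. The resulting nonnegative integer solution satisfies
$$
\|v\|_1\le2(Nq)^s+2(2N+1)Qq(Nq)^{s-1}\le8Q(Nq)^s\le B.
$$

Suppose the instance has no solution, and let $v\ge0$ satisfy
$$
\|Av-b\|_\infty\le\frac1{Bd}\le\frac{\zeta}{2M^s}.
$$
Then $w_\varnothing\ge1/2$. If a word $\nu$ of length $j<s$ has $w_\nu\ge1/(2M^j)$, the equations of its block hold up to an error of $\zeta w_\nu$. By the second part of Theorem 2, at least $k$ of its children have value at least $1/(2M^{j+1})$. By induction, at least $k^s\ge d/B$ words of length $s$ have value at least $1/(2M^s)\ge1/(2d)$. ∎

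### A.5 Proof of Theorem 4

Take an instance of Theorem 3 with $B\le d^{\epsilon/10}$ and $d$ sufficiently large. Call $v$ a *certificate* if $v\ge0$, $\|Av-b\|_\infty\le1/(Bd)$, and fewer than $d/B$ coordinates of $v$ are at least $1/(2d)$. A certificate can be checked in polynomial time, and none exists in the No case. A randomized polynomial-time algorithm that finds one with constant probability in the Yes case would therefore imply NP = RP.

Use the model of Section 2.3 with $H=48B^6d^2\le d^{2+\epsilon}$. The prompt is uniform on the following list of $n_0=(m+1)d$ prompts.

- For each row $A_i$, there are $d$ prompts with $\varphi_x=A_i^T/B$ and true logit $b_i/B^2$.
- For each coordinate $j$, there is one prompt with $\varphi_x=e_j/B$ and true logit zero.

All features have norm at most one, and all logits lie in $[-1,1]$. The resulting law $P$ can be sampled in polynomial time up to exponentially small total variation error.

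For $\theta\in\Theta_+$, put $v=B\theta$. The model logit differs from the true logit by $(A_iv-b_i)/B^2$ on a row prompt and by $v_j/B^2$ on a coordinate prompt. If $v$ is not a certificate, this difference has absolute value at least $1/(B^3d)$ on at least $d/B$ prompts. By (1), each such prompt has squared Hellinger error at least $1-e^{-1}>1/2$. Hence
$$
D^2(P,P_\theta)<\frac{d}{2Bn_0}\quad\Longrightarrow\quad B\theta\text{ is a certificate}. \tag{11}
$$

In the Yes case, the solution $v$ gives $\theta=v/B\in\Theta_+$. This parameter matches every row prompt and all but at most $B$ coordinate prompts. Thus $\mathrm{OPT}\le B/n_0$.

For the first part, note that, for large $d$,
$$
C=d^{1-\epsilon}+H^{1/2-\epsilon}\le8B^3d^{1-\epsilon}\le\frac d{4B^2}.
$$
Run the supposed learner with $\eta=1/n_0$. In the Yes case, with constant probability its output has error at most $(CB+1)/n_0<d/(2Bn_0)$. By (11), it gives a certificate.

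For the second part, draw $t=10B(m+1)$ independent prompts, treat them as one prompt, and concatenate their continuations. This is again an autoregressive linear model with feature norms at most one. Its horizon is $tH\le d^4$, and the error of $\theta$ becomes
$$
1-\{1-D^2(P,P_\theta)\}^t.
$$
In the Yes case, the optimal error is at most $tB/n_0=10B^2/d\le d^{-1+\epsilon}$. If the new error is at most $0.99$, then $D^2(P,P_\theta)<5/t=d/(2Bn_0)$, and (11) again gives a certificate. ∎

### A.6 Proof of Theorem 5

We use the instance and the certificates of Section A.5. The dimension of the new problem is $d+1$. Let $\kappa=1/(2B^2d)$, and consider the following strict inequalities in $\theta=(v,v_0)\in\mathbb R^{d+1}$:
$$
\kappa v_0\pm(A_iv-b_iv_0)>0,\qquad \kappa v_0+v_j>0,\qquad \kappa v_0-v_j>0.
$$
List each inequality of the first two types $d$ times, and each inequality of the third type once. Let $n_1$ be the length of the list. After division by $B$, each inequality has the form $\theta^T\varphi>0$ with $\|\varphi\|_2\le\sqrt{B+4}/B\le1$.

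Suppose $\theta$ violates fewer than $d/B$ entries of the list. Then all inequalities of the first two types hold. Adding a pair of the first type gives $v_0>0$. The vector $v'=v/v_0+\kappa\mathbf 1$ is nonnegative and satisfies
$$
\|Av'-b\|_\infty\le(1+B)\kappa\le\frac1{Bd}.
$$
Whenever the third inequality holds for $j$, we have $v'_j<2\kappa\le1/(2d)$. Hence $v'$ is a certificate.

In the Yes case, $(v,1)$ has norm at most $2B$. It satisfies all but at most $B$ entries with slack at least $\kappa$ before division by $B$. The corresponding unit vector $\theta^*$ has $\theta^{*T}\varphi\ge\gamma$ on those entries, where
$$
\gamma=\frac{\kappa}{2B^2}=\frac1{4B^4d}\ge(d+1)^{-1-\epsilon}.
$$

For the first part, replace each entry by the labeled points $(\varphi,+1)$ and $(-\varphi,-1)$, and set $K=2B$. In the Yes case, $\theta^*$ has margin $\gamma$ on all but at most $K$ points. An affine halfspace with normal $\theta$ that classifies both points of a pair correctly must satisfy $\theta^T\varphi>0$. In the No case, every halfspace therefore makes at least $d/B$ mistakes. For large $d$,
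$$
K\{(d+1)^{1-\epsilon}+(1/\gamma)^{1-\epsilon}\}\le12B^5d^{1-\epsilon}<d/B,
$$
which proves the claim.

For the second part, let the prompt be uniform on the list, with feature vector $\varphi$, and let the true token always be one. Let $\Theta$ be the centered ball of radius $R=\lceil\gamma^{-1}\log n_1\rceil\le d^2$. The error on a prompt is $1-\sqrt{p_\theta(1\mid x)}$, which exceeds $1/4$ when its inequality is violated.

In the Yes case, $R\theta^*$ has logit at least $\log n_1$ on all but at most $B$ prompts. Its error on each of those prompts is at most $1/n_1$, so $\mathrm{OPT}\le(B+1)/n_1$. Run a learner with amplification $C=(d+1)^{1-\epsilon}$ and accuracy $\eta=1/n_1$. With probability at least $2/3$, its output violates at most
$$
4\{C(B+1)+1\}<d/B
$$
entries of the list. It therefore gives a certificate, and NP = RP follows. ∎
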